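# Approximation algorithms and hardness for budgeted causal experiment design

Claude

*Autonomous unpublished manuscript*

## Abstract

When too few experiments are available to identify a causal DAG, a natural goal is to orient as many of its edges as possible. We study the choice of $m$ non-adaptive interventions, each on at most $q$ variables, that maximizes the worst-case or the average number of oriented edges over a Markov equivalence class.

For the worst-case objective, previous algorithms were restricted to trees or ran in exponential time. We give a polynomial time constant-factor approximation for all essential graphs and all $m,q$, and we rule out an approximation scheme unless P = NP. For the average objective, we show that the approximation threshold is exactly $1-1/\mathrm e\approx0.632$ for every $m\ge2$. Our algorithm improves the previous ratio $1-\mathrm e^{-1/\mathrm e}\approx0.308$ for multi-variable interventions. Our hardness result holds under the uniform prior, and it also shows that the known greedy algorithm for $q=1$ is optimal.

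All of these results rest on an extension of the Hasse-interval characterization of Choo and Shiragur to interventions of any size.

## 1 Introduction

Observational data determine a causal directed acyclic graph (DAG) only up to Markov equivalence, so experiments are needed to orient the remaining edges. Much of the literature asks how many experiments identify the whole graph [HB14, CSB22] or a chosen part of it [CS23, SZU23]. A laboratory often faces the reverse question: its budget is fixed, its experiments run in parallel, and it wants to learn as much as it can.

Ghassami, Salehkaleybar, Kiyavash and Bareinboim [GSKB18] formalized this question, and it was developed further in [GSK19, ASK20, SKU21]. As in those works, we assume causal sufficiency, faithfulness, a known essential graph, and hard interventions with unlimited samples.

An *$(m,q)$-batch* is a collection $\mathcal I$ of at most $m$ vertex sets, each of size at most $q$. Let $R(D,\mathcal I)$ be the set of edges newly oriented by $\mathcal I$ when the true DAG is $D$.

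**Definition 1 (Worst-case gain problem).** Given an essential graph and $m,q$, find an $(m,q)$-batch maximizing $\mathrm{wc}(\mathcal I)=\min_D|R(D,\mathcal I)|$, where $D$ ranges over the equivalence class.

**Definition 2 (Average gain problem).** Given an essential graph and $m,q$, find an $(m,q)$-batch maximizing $\mathrm{avg}(\mathcal I)=\mathbb E_D|R(D,\mathcal I)|$, where $D$ is uniform in the equivalence class.

For $q=1$, both problems are posed in [GSK19], where the first is solved only on trees. To our knowledge, it has remained open whether the worst-case gain admits any constant-factor approximation on general graphs. It has also remained open whether the known ratios for the average gain can be improved.

### 1.1 Our contributions

Choo and Shiragur [CS23] showed that the vertices whose intervention orients a given arc form an interval in the Hasse diagram of the DAG. We show that an intervention of any size orients the arc exactly when it contains some, but not all, of that interval. We use this to answer both questions.

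#### 1.1.1 Worst-case gain

We give a deterministic polynomial time algorithm with ratio $1/24$ for $q=1$ and at least $1/48$ in general. We also prove APX-hardness, so the problem is approximable within some constant but not within every constant.

#### 1.1.2 Average gain

We give a $(1-1/\mathrm e-\varepsilon)$-approximation for all $m\ge2$ and all $q$, and we prove that ratio $1-1/\mathrm e+\varepsilon$ is NP-hard. For a single experiment ($m=1$) the same hardness holds, but our ratio is only $1/2-\varepsilon$.

### 1.2 Organization

Section 2 gives background and earlier work, and Section 3 states our theorems. Section 4 develops the worst-case algorithm. The remaining proofs are in Appendix A.

## 2 Preliminaries and related work

### 2.1 Basic graph definitions

Arcs already directed in the essential graph can be deleted without changing either problem [CS23, Theorem 7]. The input is therefore an undirected chordal graph $G=(V,E)$ on $n$ vertices. Its equivalence class $\Omega(G)$ consists of the acyclic orientations without v-structures, that is, those in which every parent set is a clique. By maximum cardinality search [TY84], any clique, in any order, begins a topological ordering of some member of $\Omega(G)$.

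We write $N(v)$, $\mathrm{Pa}(v)$, $\mathrm{Anc}(v)$ and $\mathrm{Des}(v)$ for neighbors, parents, ancestors and descendants. Square brackets, as in $\mathrm{Anc}[v]$, include $v$ itself. A set $S$ *splits* a set $J$ if $J\cap S$ and $J\setminus S$ are both nonempty.

### 2.2 Interventions

A batch *cuts* an edge if one of its members splits the two endpoints. Let $[D]_{\mathcal I}$ be the set of DAGs in $\Omega(G)$ that agree with $D$ on all cut edges. This is the interventional Markov equivalence class [HB12]. An arc is *recovered* if it appears in every member of $[D]_{\mathcal I}$, and $R(D,\mathcal I)$ is the set of edges with a recovered arc. For $I\subseteq V$, we write $R_1(D,I)$ when the vertices of $I$ are intervened on separately.

**Lemma 3 ([HB12]; see also [CS23, Theorem 7]).** Let $H=(V,E\setminus R(D,\mathcal I))$, and call its components *chain components*.

1. No cycle contains a recovered arc and has all its recovered arcs pointing the same way. In particular, chain components are induced subgraphs of $G$.
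2. All vertices of a chain component have the same parents outside it.
3. Reorienting the edges of $H$ according to any member of $\Omega(H)$ turns $D$ into a member of $[D]_{\mathcal I}$.

### 2.3 Hasse diagrams

Let $D\in\Omega(G)$. The last parent $p$ of a vertex $v$ satisfies $\mathrm{Pa}(v)\subseteq\mathrm{Pa}(p)\cup\{p\}$. Iterating this gives two facts from [CS23]. First, $\mathrm{Anc}[v]$ is totally ordered by ancestry, so the Hasse diagram is a rooted forest. Second,

$$a\to c\ \text{ and }\ b\in\mathrm{Des}(a)\cap\mathrm{Anc}(c)\quad\Longrightarrow\quad a\to b.\tag{1}$$

### 2.4 Related work

Hauser and Bühlmann [HB14] optimize the worst-case gain of one single-vertex intervention, and [SST22] computes lower bounds on that gain. For $q=1$ and general $m$, [GSK19] gives an exact algorithm on trees. The exact algorithm of [ASK20] handles general graphs in time $O(3^n2^\Delta(n\Delta+\Delta^3))$, where $\Delta$ is the maximum degree.

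For the average gain with $q=1$, [GSKB18] proves submodularity and a greedy ratio of $1-1/\mathrm e$. The objective can be estimated using the polynomial time uniform sampler of [WBL23]. For general $q$, Sussex, Krause and Uhler [SKU21] obtain the ratio $1-\mathrm e^{-1/\mathrm e}$, and $1/\mathrm e$ when $m=1$. They point out that the NP-hardness of cost-optimal full identification [LKDV18] does not directly carry over to their problem.

Our rounding step is the pipage rounding of Ageev and Sviridenko [AS04] for hypergraph cuts, and our estimate of splitting probabilities adapts theirs. Our use of disjoint local obstructions is similar in spirit to the use of erroneous triangles in correlation clustering [BBC04].

## 3 Results

### 3.1 Interventions split Hasse intervals

**Definition 4 (Interval of an arc).** For an arc $u\to v$ of $D\in\Omega(G)$, let $w$ be the last vertex of $\mathrm{Anc}[u]$ with $\mathrm{Pa}(w)\subseteq\mathrm{Pa}(v)$. It exists because the first vertex of $\mathrm{Anc}[u]$ has no parents. Set $J_D(uv)=\mathrm{Des}[w]\cap\mathrm{Anc}[v]$.

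**Theorem 5.** For every $D\in\Omega(G)$, edge $e$ and batch $\mathcal I$, we have $e\in R(D,\mathcal I)$ if and only if some $S\in\mathcal I$ splits $J_D(e)$.

For singletons this is [CS23, Theorem 10], with the top of the interval made explicit. For larger sets it says that $|R(D,\cdot)|$ is a hypergraph cut function.

### 3.2 Worst-case gain

**Theorem 6.** A deterministic polynomial time algorithm approximates the worst-case gain problem with ratio $\frac1{24}$ when $q=1$, and with ratio $\frac{m}{24(m+1)}\ge\frac1{48}$ for every $q$.

**Theorem 7.** There is a constant $\delta_0>0$ such that achieving ratio $1-\delta_0$ for the worst-case gain problem is NP-hard, even when $G$ is connected and $q=1$.

### 3.3 Average gain

**Theorem 8.** For every $\varepsilon>0$, a randomized algorithm running in time $\mathrm{poly}(n,1/\varepsilon)$ approximates the average gain problem, with probability at least $1-2^{-n}$, with ratio $1-1/\mathrm e-\varepsilon$ when $m\ge2$ and $1/2-\varepsilon$ when $m=1$. The same holds for any prior on $\Omega(G)$ that can be sampled efficiently.

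**Theorem 9.** For every $\eta>0$, achieving ratio $1-1/\mathrm e+\eta$ for the average gain problem is NP-hard, even when $G$ is connected. This holds for each fixed $q\ge1$ with $m$ in the input, and for each fixed $m\ge1$ with $q$ in the input.

The difficulty in Theorem 9 is that a reduction controls only the graph: the prior is uniform and all edges count equally. We attach gadgets that concentrate the uniform distribution on one orientation of a core graph for each element of a coverage instance. In the orientation for element $j$, one group of edges has long intervals, and these pass through exactly those set-vertices that cover $j$. The other groups have short intervals and contribute little.

## 4 Packing conflicts

The worst-case gain is a minimum over exponentially many DAGs. We replace it by a packing problem on sets of at most five edges. Fix a vertex $z$.

**Definition 10 (Pulling and pushing).** Let $x\in N(z)$ and $e\in E$.

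- $e$ *pulls* $x$ if $e$ is the last edge of an induced path $z,p_1,\dots,p_h$ with $h\ge2$, and $x$ has a neighbor in the component of $G-N[z]$ containing $p_2$.
- $e$ *pushes* $x$ if $e$ is the last edge of an induced path $x,p_1,\dots,p_h$ with $h\ge2$ that lies inside $N(z)$.

Informally, $e$ can remain unoriented only if the vertices it pulls are parents of $z$ and those it pushes are children of $z$. Both relations reduce to reachability. For $a\notin N[v]$, an induced path from $a$ ends with $u,v$ exactly when $a$ can reach $u$ while avoiding $N[v]\setminus\{u\}$.

**Definition 11 (Conflicts).** A *conflict at $z$* with *trigger* $zx$ is an edge set of one of the following forms.

- **(C0)** $\{zx\}$.
- **(C1)** $\{e,f\}$, where $e$ pulls $x$ and $f$ pulls some $y\notin N[x]$.
- **(C2)** $\{e,x_0x_1,\dots,x_{j-1}x_j,f\}$, where $0\le j\le3$, the path $x=x_0,\dots,x_j$ lies in $N(z)$, $e$ pulls $x_0$, and $f$ pushes $x_j$.

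All conflicts can be listed in polynomial time. The next lemma shows that conflicts certify gain.

**Lemma 12.** If $\mathcal I$ cuts the trigger of a conflict, then $R(D,\mathcal I)$ meets that conflict for every $D\in\Omega(G)$.

Longer paths in (C2) would also certify gain, but omitting them costs only a factor of three. For $F\subseteq E$, call a vertex *cheap* if at least half of its edges are in $F$. Let $F^+$ consist of $F$ and all edges at cheap vertices. The number of added edges is at most $\sum_v\deg_F(v)$, so $|F^+|\le3|F|$.

**Lemma 13.** If $F$ meets every conflict at $z$, then $R_1(D,\{z\})\subseteq F^+$ for some $D\in\Omega(G)$.

The set $F^+$ does not depend on $z$, although the DAG does. These DAGs can be merged.

**Lemma 14.** Let $I\subseteq V$ and $F'\subseteq E$. Suppose that for each $z\in I$ some $D_z\in\Omega(G)$ has $R_1(D_z,\{z\})\subseteq F'$. Then some $D\in\Omega(G)$ has $R_1(D,I)\subseteq F'$.

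To group vertices into experiments, we use the following rounding lemma.

**Lemma 15 (after [AS04]).** Let $\mathcal J$ be a list of nonempty subsets of $V$. Give each vertex $v$ an independent random label in $\{0,\dots,m\}$, with probabilities $p_{v,i}$ satisfying $\sum_vp_{v,i}\le q$ for each $i\ge1$. Let $\sigma(J)$ be the probability that $J$ receives at least two different labels. One can compute in polynomial time an $(m,q)$-batch that splits at least $\sum_{J\in\mathcal J}\sigma(J)$ members of $\mathcal J$.

**Algorithm 1 (ConflictGreedy).** Set $k=\min\{mq,n\}$ and $F_0=\emptyset$. For $i=1,\dots,k$:

1. For every $z$, compute an inclusion-maximal family $\mathcal C_{i,z}$ of pairwise disjoint conflicts at $z$ that avoid $F_{i-1}$.
2. Choose $z_i$ maximizing $|\mathcal C_{i,z}|$, and *select* the conflicts in $\mathcal C_{i,z_i}$.
3. Add the edges of these conflicts to $F_{i-1}$ to obtain $F_i$.

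If $q=1$, return the singletons $\{z_1\},\dots,\{z_k\}$. Otherwise, apply Lemma 15 to the triggers of the selected conflicts, listed with multiplicity. Use the uniform label distribution for each $z_i$ and label $0$ for all other vertices.

**Proof of Theorem 6.** Let $t_i=|\mathcal C_{i,z_i}|$ and $T_i=t_1+\dots+t_i$. Let $\mathcal I^*$ be an optimal batch, of value $\mathrm{OPT}$, and let $I^*$ be its union, so $|I^*|\le k$.

Fix a round $i$. Let $F$ consist of $F_{i-1}$ and the edges of the conflicts in $\mathcal C_{i,z}$ for all $z\in I^*$. Then $|F|\le5T_{i-1}+5kt_i$. By maximality, $F$ meets every conflict at every $z\in I^*$. Lemmas 13 and 14 give a DAG $D$ with $R_1(D,I^*)\subseteq F^+$, and Theorem 5 gives $R(D,\mathcal I^*)\subseteq R_1(D,I^*)$. Hence

$$\mathrm{OPT}\le15\,(T_{i-1}+kt_i).$$

Rearranging, $\mathrm{OPT}/15-T_i\le(1-1/k)(\mathrm{OPT}/15-T_{i-1})$. Therefore $T_k\ge(1-1/\mathrm e)\,\mathrm{OPT}/15\ge\mathrm{OPT}/24$.

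The $T_k$ selected conflicts are pairwise disjoint. By Lemma 12, the worst-case gain is at least the number of them whose trigger is cut. For $q=1$, every trigger is cut. In general, every trigger has an endpoint with a uniform label, so its value of $\sigma$ is $m/(m+1)$. Lemma 15 applies because $k/(m+1)\le q$. ∎

## 5 Conclusion and discussion

Viewing recovered edges as split Hasse intervals yields a constant-factor approximation for the worst-case gain on every essential graph. It also yields the exact threshold for the average gain with two or more experiments.

Two gaps remain. We do not determine the best constant for the worst-case gain, and for the average gain of a single experiment we place the threshold only between $1/2$ and $1-1/\mathrm e$. We have also not optimized running times, and our guarantees assume a correct essential graph and noiseless experiments.

## A Deferred proofs

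### A.1 Splitting Hasse intervals

**Proof of Theorem 5.** Let $e$ be the arc $u\to v$, and let $w$ and $J=J_D(e)$ be as in Definition 4.

**Direction 1: if $e$ is not recovered, then $J$ is not split.** Let $X$ be the chain component containing $u$ and $v$. It is connected by uncut edges, so no member of $\mathcal I$ splits it. It suffices to show that $J\subseteq X$.

Starting from $u$, follow parents inside $X$ until reaching a vertex $r$ with no parent in $X$. Lemma 3(2) gives $\mathrm{Pa}(r)\subseteq\mathrm{Pa}(v)$, so $w\in\mathrm{Des}[r]$. Every vertex of $J$ therefore lies on a directed path from $r$ to $v$. By Lemma 3(1), such a path cannot leave $X$.

**Direction 2: if $J$ is not split, then $e$ is not recovered.** Put $P=\mathrm{Pa}(w)$. We claim that $\mathrm{Pa}(x)\setminus J=P$ for all $x\in J$. A parent of $x$ outside $J$ lies in $\mathrm{Anc}(w)$, and hence in $P$ by (1). Conversely, each vertex of $P$ is a parent of $v$, and hence of $x$ by (1).

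Reorient $G[J]$ according to a member of $\Omega(G[J])$ in which $v$ comes first. Parent sets outside $J$ do not change. Those of vertices in $J$ remain cliques, because $P$ is a clique completely joined to $J$. The result is acyclic, as one sees by ordering $\mathrm{Anc}(w)$ first, then $J$, then the rest. No edge inside $J$ is cut, so the new DAG lies in $[D]_{\mathcal I}$, and it reverses $e$. ∎

### A.2 Conflicts

In a DAG without v-structures, if one edge of an induced path points forward, then so do all later edges. We use the following consequence:

$$\text{if }p_0,\dots,p_h\text{ is an induced path and }p_0\in\mathrm{Anc}(p_2),\text{ then }p_{h-1}\to p_h.\tag{2}$$

Indeed, $p_2\to p_1$ would force $p_0\to p_1$ by acyclicity, creating a v-structure.

**Proof of Lemma 12.** We first make two observations.

- *If $e$ pulls $x$ and $z\to x$ is recovered, then $e$ is recovered.* Take a shortest path from $x$ to $p_2$ through the component in Definition 10. Prepending $z$ gives an induced path. Hence $z\in\mathrm{Anc}(p_2)$ in every member of $[D]_{\mathcal I}$, and (2) applies.
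- *If $f$ pushes $x$ and $x\to z$ is recovered, then $f$ is recovered.* The vertex $p_2$ is adjacent to $z$ but not to $x$. Hence $x\to z\to p_2$ in every member of $[D]_{\mathcal I}$, and (2) applies.

The trigger $zx$ is recovered, which handles (C0). In the other cases, if its direction is $z\to x$, then $e$ is recovered. So suppose it is $x\to z$.

For (C1), the arc $z\to y$ is then recovered, and hence so is $f$. For (C2), we are done if an edge of the path is recovered. Otherwise $x_j$ lies in the chain component of $x$. By Lemma 3(1), the arc $x_j\to z$ is recovered, and hence so is $f$. ∎

The next lemma uses intervals to show that pulling and pushing capture everything an intervention on $z$ can reveal.

**Lemma 16.** Let $U'\subseteq E$ contain no edge at $z$. Suppose a possibly empty clique $P\subseteq N(z)$ satisfies the following conditions.

1. $P$ contains every vertex pulled by an edge of $U'$.
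2. No edge of $U'$ joins $P$ to $N(z)\setminus P$.
3. No edge of $U'$ pushes a vertex of $P$.

Then $R_1(D,\{z\})\cap U'=\emptyset$ for some $D\in\Omega(G)$.

**Proof.** Take $D$ with a topological ordering that begins with $P$ and then $z$, so that $\mathrm{Anc}(z)=P$. Suppose that an arc $u\to v$ with $uv\in U'$ is recovered. By Theorem 5, $z\in J_D(uv)$. Thus $v\in\mathrm{Des}(z)$, and either $u\in P$ or $u\in\mathrm{Des}(z)$.

If $u\in\mathrm{Des}(z)$, Definition 4 implies that every vertex of $\mathrm{Des}(z)\cap\mathrm{Anc}[u]$ has a parent outside $\mathrm{Pa}(v)$. Such a parent is an ancestor of $v$, so it is not adjacent to $v$. Following these parents from $u$ gives a directed path $Q$ from some $a\in P\cup\{z\}$ to $u$. All vertices of $Q$ except $a$ lie in $\mathrm{Des}(z)$, and $u$ is the only vertex of $Q$ adjacent to $v$.

*Case 1: $v\notin N(z)$.* There is an induced path from $z$ ending with $u,v$. If $u\in P$, it is $z,u,v$. Otherwise, take a shortest $z$–$u$ path within $V(Q)\cup\{z\}$ and append $v$.

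Let $x$ be the last vertex of $N[z]$ on a directed path from $z$ to $v$. Then $x\in N(z)\setminus P$, and $x$ has a neighbor in the component of $G-N[z]$ containing $v$. So $uv$ pulls $x$, contradicting condition 1.

*Case 2: $v\in N(z)$.* Condition 2 gives $u\notin P$, so $Q$ exists. Since $a$ is not adjacent to $v$, we have $a\ne z$, and so $a\in P$. Applying (1) to $z\to v$ shows that the rest of $Q$ also lies in $N(z)$. A shortest $a$–$u$ path within $V(Q)$, followed by $v$, shows that $uv$ pushes $a$. This contradicts condition 3. ∎

**Proof of Lemma 13.** Let $U=E\setminus F$ and $U'=E\setminus F^+$. Let $L_0$ be the set of vertices pulled by edges of $U$. Let $L_i$ be the set of vertices at distance exactly $i$ from $L_0$, using only edges of $U$ inside $N(z)$. Write $L=\bigcup_iL_i$ and $L_{\le3}=L_0\cup\dots\cup L_3$.

Since $U$ contains no conflict at $z$, it has no edge at $z$, the set $L_0$ is a clique, and no edge of $U$ pushes a vertex of $L_{\le3}$.

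*Claim A: every $x\in L_{\le3}$ satisfies $L\subseteq N[x]$.* If $yy'\in U$ lies inside $N(z)$ and $y\in N[x]$, then $y'\in N[x]$, since otherwise $yy'$ would push $x$. Hence $L_0\subseteq N[x]$ implies $L\subseteq N[x]$. As $L_0$ is a clique, this proves the claim for $x\in L_0$. That case shows $L_0\subseteq N[x]$ for every $x\in L_{\le3}$, and the claim follows.

*Claim B: for $i\ge1$, every $U$-neighbor of a vertex $y\in L_i$ lies in $L_{i-1}\cup L_i\cup L_{i+1}$.* A $U$-neighbor $y'$ is not $z$. If $y'\notin N[z]$, then $yy'$ pulls $y$, contradicting $i\ge1$. So $y'\in N(z)$, and the definition of the levels applies.

Let $P$ be the set of vertices reachable from $L_0$ by edges of $U'$ inside $N(z)$. We show that $P\subseteq L_{\le3}$. Otherwise, some path in $U'$ contains vertices $x\in L_1$ and $y\in L_4$. Both are incident to edges of $U'$, so neither is cheap.

By the two claims, every $U$-neighbor of $y$ is adjacent to $x$, and every $U$-neighbor of $x$ is adjacent to $y$. These adjacencies join levels at least two apart, so they are edges of $F$. This gives the contradiction

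$$\deg_U(x)>\deg_F(x)\ge\deg_U(y)>\deg_F(y)\ge\deg_U(x).$$

Thus $P\subseteq L_{\le3}$. It follows that $P$ is a clique and satisfies condition 3 of Lemma 16. Conditions 1 and 2 hold by construction, so Lemma 16 completes the proof. ∎

**Proof of Lemma 14.** We use induction on $|I|$. For $I=\emptyset$, nothing is recovered. Otherwise fix $z\in I$, and take $D$ with $R_1(D,I\setminus\{z\})\subseteq F'$. Its graph $H$ of unrecovered edges contains $E\setminus F'$. Since $H$ is a disjoint union of induced subgraphs of $G$, every member of $\Omega(G)$ restricts to a member of $\Omega(H)$.

Obtain $D'$ from $D$ by reorienting $H$ according to $D_z$. Fix $e\notin F'$. Some $D_z^e\in\Omega(G)$ agrees with $D_z$ on all edges at $z$ and reverses $e$. Obtain $D''$ from $D$ by reorienting $H$ according to $D_z^e$.

By Lemma 3(3), $D'$ and $D''$ lie in $\Omega(G)$ and agree on all edges at $I\setminus\{z\}$. They also agree on all edges at $z$, and they differ on $e$. Hence $e\notin R_1(D',I)$. ∎

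### A.3 Rounding and the average gain algorithm

**Proof of Lemma 15.** Let $\Phi(p)=\sum_{J\in\mathcal J}\big(1-\sum_{i=0}^m\prod_{v\in J}p_{v,i}\big)$, which equals $\sum_J\sigma(J)$. Consider the bipartite graph between vertices and labels whose edges are the fractional entries of $p$. No vertex of $V$ has degree one in it. So if it has an edge, it contains a cycle or a path between two labels of degree one.

Add $+\theta$ and $-\theta$ alternately along this cycle or path. Each label has at most two changed entries, and if there are two they move in opposite directions. Every product is therefore concave in $\theta$, and $\Phi$ is convex. So we can move $\theta$ until some entry becomes integral without decreasing $\Phi$.

The probabilities at each vertex still sum to one. The total for a label changes only if that label has exactly one fractional entry. For $i\ge1$ the total then stays at most $q$, because $q$ is an integer. After at most $n(m+1)$ steps, $p$ is integral, and the label classes $1,\dots,m$ form the required batch. ∎

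**Proof of Theorem 8.** We may assume that $E\neq\emptyset$ and $m\le n$. The optimum is then at least $1$, and there are at most $2^{n^2}$ batches. Sample $O(n^6/\varepsilon^2)$ DAGs, using [WBL23] for the uniform prior. By Hoeffding's inequality and a union bound, with probability at least $1-2^{-n}$ every batch has empirical gain within $\varepsilon/2$ of its average gain. It therefore suffices to approximate the empirical gain.

Let $\mathcal J$ list the intervals $J_D(e)$ for all sampled $D$ and all edges $e$. Write $x(J)=\sum_{v\in J}x_v$, and solve the linear program

$$\max\ \sum_{J\in\mathcal J}\min\{1,x(J)\}\qquad\text{subject to}\quad x\in[0,1]^V,\quad x(V)\le mq.$$

By Theorem 5, its value is at least the total gain of any batch on the sample: take $x$ to be the indicator of the union of the batch.

Every interval containing a vertex of degree one also contains its neighbor. Shifting mass to that neighbor does not decrease the objective. We may thus assume that each edge with an endpoint of degree one has an endpoint whose $x$-value is $0$ or $1$.

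Put $y_v=\min\{x_v,\frac m{m+1}\}$. Apply Lemma 15 with $p_{v,0}=1-y_v$ and $p_{v,i}=y_v/m$ for $i\ge1$. We compare $\sigma(J)$ with $\min\{1,x(J)\}$.

If some $v\in J$ has $x_v\ge\frac m{m+1}$, then its label is uniform, so $\sigma(J)\ge\frac m{m+1}$. Otherwise $y=x$ on $J$. With $r=|J|\ge2$, the AM–GM inequality gives

$$\sigma(J)\ge\varphi\big(x(J)/r\big),\qquad\text{where }\varphi(a)=1-(1-a)^r-m(a/m)^r.$$

On $[0,\frac m{m+1}]$, the function $\varphi$ is concave and increasing, with $\varphi(0)=0$. Hence $\sigma(J)\ge\varphi(1/r)\min\{1,x(J)\}$.

For $r=2$, we have $\varphi(1/2)=\frac34-\frac1{4m}$. For $r\ge3$,

$$(1-1/r)^r\le\mathrm e^{-1-1/(2r)}\le\frac1{\mathrm e}-\frac1{\mathrm e(2r+1)}\le\frac1{\mathrm e}-r^{-r},$$

so $\varphi(1/r)\ge1-1/\mathrm e$. This proves the theorem for $m=1$ and for $m\ge3$.

**The case $m=2$.** Fix a sampled DAG. Call an arc *deficient* if its interval $J$ has $\sigma(J)<(1-1/\mathrm e)\min\{1,x(J)\}$. We show that other arcs make up the shortfall.

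By the bounds above, a deficient arc $u\to v$ has $J=\{u,v\}$, has $a=x_u<2/3$ and $b=x_v<2/3$, and falls short by at most $1-1/\mathrm e-5/8<0.01$. Moreover,

$$\sigma(J)=a+b-\tfrac32ab\ge(a+b)\big(1-\tfrac38(a+b)\big),$$

so $a,b>0$ and $a+b>0.98$. In particular, neither $u$ nor $v$ has degree one.

Consider any interval containing $u$, $v$ and a third vertex, whose $y$-value we call $c$. It receives a single label with probability at most

$$(1-a)(1-b)(1-c)+abc/4\le\max\{0.51^2,\,1/9\}<0.27.$$

Its value of $\sigma$ therefore exceeds $1-1/\mathrm e$ by more than $0.09$.

Such an interval exists. Since $J=\{u,v\}$, we have $\mathrm{Pa}(v)=\mathrm{Pa}(u)\cup\{u\}$.

- If $u$ has a parent $u'$, use the interval of $u'\to v$. Its last two vertices are $u,v$.
- Otherwise $v$ has a child $v'$. Use the interval of $u\to v'$ if that arc exists, and the interval of $v\to v'$ if it does not. Its first two vertices are $u,v$.

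Each arc is used by at most two deficient arcs, so the surpluses cover all shortfalls. ∎

### A.4 Hardness of the worst-case gain

**Proof of Theorem 7.** We use the hardness of vertex cover on graphs of maximum degree three [AK00], in the following gap form. For some $\delta>0$, given such a graph $\Gamma$ and an integer $k$, it is NP-hard to distinguish two cases: some $k$ vertices cover all edges, or every $k$ vertices miss at least a $\delta$ fraction of the edges.

Greedily partition $E(\Gamma)$ into five matchings, and order each matching. For $f\in E(\Gamma)$, let $A_f$ be the set of endpoints of the edges preceding $f$ in its matching.

To construct $G$, make $Q=V(\Gamma)$ a clique and put $s=|Q|^2$. For each $f$, add $s$ *pieces*. A piece consists of:

- a clique $X$ of $s$ new vertices, completely joined to $A_f\cup f$; and
- an independent set $Y$ of $s^2$ new vertices, completely joined to $A_f\cup X$.

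Ordering $Q$ first, then all sets $X$, then all sets $Y$ makes every parent set a clique. So $G$ is chordal. Call the $X$–$Y$ edges *heavy*. There are $\Lambda=s^4|E(\Gamma)|$ heavy edges and $o(\Lambda)$ other edges. Set $m=k$ and $q=1$.

**Completeness.** Intervene on a vertex cover, and let $z\in f$ belong to it. Take heavy edges $xy$ and $x'y'$ from different pieces of $f$. The path $y,x,z,x',y'$ is induced. Both of its edges at $z$ are recovered, and at least one points away from $z$. Hence $xy$ or $x'y'$ is recovered. The unrecovered heavy edges of $f$ thus lie in a single piece, and the worst-case gain is at least $(1-1/s)\Lambda$.

**Soundness.** Given a batch, replace each intervened vertex in a piece of $f$ by an endpoint of $f$. Suppose the resulting subset of $Q$ misses at least a $\delta$ fraction of $E(\Gamma)$. Then one matching contains at least $\delta|E(\Gamma)|/5$ missed edges. Define $D$ by the ordering above, starting $Q$ with the endpoints of this matching, edge by edge.

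Let $f$ be a missed edge of this matching, let $a$ be its first endpoint, and let $x\to y$ be a heavy edge in one of its pieces. Then $a\in\mathrm{Anc}(x)$ and $\mathrm{Pa}(a)=A_f\subseteq\mathrm{Pa}(y)$. Therefore

$$J_D(xy)\subseteq\mathrm{Des}[a]\cap\mathrm{Anc}[y]=f\cup X\cup\{y\}.$$

This set contains no intervened vertex. By Theorem 5, the worst-case gain is at most $(1-\delta/5+o(1))\Lambda$.

On a large instance with a vertex cover of size $k$, a $(1-\delta/10)$-approximate batch therefore yields at most $k$ vertices that miss less than a $\delta$ fraction of the edges. This distinguishes the two cases. ∎

### A.5 Hardness of the average gain

**Proof of Theorem 9.** Feige [Fei98] proved the following for every $\varepsilon>0$. Given a set system and an integer $k$, it is NP-hard to distinguish whether some $k$ sets cover all elements, or every $k$ sets cover at most a $1-1/\mathrm e+\varepsilon$ fraction.

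Assume $\eta<1$ and set $\varepsilon=\eta/5$. Instances with bounded $k$ can be solved directly. So, with one of $m,q$ fixed, we may choose the other such that $k\le mq\le(1+\varepsilon)k$. In the second case of the gap, averaging shows that any $mq$ sets cover at most a $1-1/\mathrm e+3\varepsilon$ fraction.

Let the elements be $1,\dots,d$, and let $Z$ be the family of sets, in a fixed order. Let $Z_j\subseteq Z$ consist of the sets containing $j$. We may assume that each $Z_j$ is nonempty.

**Step 1: the core.** Put $\ell=\lceil mq/\varepsilon\rceil$. The core graph $G_0$ has the vertices $Z$ and disjoint blocks $X_j=\{x_{j,1},\dots,x_{j,\ell}\}$ for $1\le j\le d$. Each $Z\cup X_j$ is a clique, and there are no other edges. Write $n_0=|V(G_0)|$ and $X_{j,<i}=\{x_{j,1},\dots,x_{j,i-1}\}$.

Define distinct DAGs $D_1,\dots,D_d\in\Omega(G_0)$ by giving $D_j$ the ordering

$$Z\setminus Z_j,\quad X_j,\quad Z_j,\quad\text{the remaining blocks},$$

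with each part in its fixed order. Call a pair $(v,A)$ *listed* if $A$ is the parent set of $v$ in some $D_j$. The number $M$ of listed pairs satisfies $n_0\le M\le n_0^2$.

*Claim: if a member of $\Omega(G_0)$ has only listed parent sets, then it is some $D_j$.*

Let $z$ be its last vertex in $Z$, and let $D_j$ supply the parent set of $z$. Then $z$ is also the last vertex of $Z$ in $D_j$. Hence all of $X_j$ points to $z$, and $z$ points to all other blocks.

The only possible listed parent sets of $x_{j',i}$ are

$$Z\cup X_{j',<i}\qquad\text{and}\qquad(Z\setminus Z_{j'})\cup X_{j',<i}.$$

For $j'=j$, the first is impossible, because $z$ is not a parent. For $j'\ne j$, the second is impossible, because it would make $x_{j',i}$ an ancestor of $z$. So every edge at a block agrees with $D_j$.

Each vertex of $Z_j$ now has parents in $X_j$, so it has its parent set from $D_j$. Each vertex of $Z\setminus Z_j$ has no parent in any block, so its listed parent set contains only vertices that are earlier in the fixed order of $Z$. This determines the remaining edges and proves the claim.

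**Step 2: the gadgets.** Let $B$ be a chordal graph with a distinguished vertex $b$, and let $A\cup\{v\}$ be a core clique with $v\notin A$. To *attach $B$ at $(v,A)$*, take a fresh copy of $B$, identify $b$ with $v$, and join all the new vertices to $A$. This preserves chordality. We call the copy a *gadget* with *anchor* $v$.

Put $t=n_0^4$ and $s=n_0^5$. We use two kinds of gadget.

A *selector* has a clique $c_1,\dots,c_t$. For each $i$, it also has $2t$ *level-$i$* vertices with neighborhood $\{c_1,\dots,c_i\}$. The vertex $b$ is one of the level-$t$ vertices. Let $\gamma$ be the size of its equivalence class, and let $\beta$ count the members in which $b$ has no parent.

If $b$ has no parent, all other level vertices are sinks, so $\beta=t!$. On the other hand, choose one vertex $y_i$ from each level, and order $y_1,c_1,\dots,y_t,c_t$ before the rest. These choices give $(2t)^t$ distinct members of the class. Hence $\gamma\ge2^t\beta$.

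A *load* is a clique $C$ of size $s$, completely joined to an independent set $Y\cup\{b\}$ with $|Y|=s^2$. Call its $s^3$ edges between $C$ and $Y$ *heavy*. In any member of its class, at most one independent vertex is not a sink. The corresponding counts are therefore $\beta'=s!$ and $\gamma'=s!\,(1+s(s^2+1))\le3s^3\beta'$.

Obtain $G$ by attaching a selector at every listed pair and a load at every pair $(x_{j,i},Z\cup X_{j,<i})$. There are $d\ell\le n_0$ loads. The graph is connected and has $n=n_0^{O(1)}$ vertices. Its number of non-heavy edges is $O(Mt^3+n_0^2s^2)=o(s^3)$.

**Step 3: the uniform distribution.** In a DAG $D\in\Omega(G)$, call a gadget *active* if its anchor has a parent among its new vertices. New vertices of different gadgets are nonadjacent, so a core vertex has new parents in at most one gadget. Call $D$ *typical* if every core vertex anchors an active selector.

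Let $D$ be typical. For every gadget, attached at $(v,A)$ say, all edges between $A$ and its new vertices point into the gadget, since each vertex of $A$ already has a new parent elsewhere. If the gadget is active, let $y$ be a new parent of $v$. Every $a\in A$ satisfies $a\to y\to v$, so $a\to v$. Conversely, every core parent of $v$ is adjacent to $y$, and so lies in $A$.

Thus $A$ is exactly the set of core parents of $v$. By Step 1, $D$ restricts to some $D_j$, and we call $j$ its *type*. The active gadgets are exactly the selectors at the pairs $(v,\mathrm{Pa}_{D_j}(v))$.

Conversely, start from $D_j$. Choose any active orientation for each of these selectors and any inactive orientation for each other gadget. Direct all edges between attachment sets and new vertices into the gadgets. Every parent set is then a clique. For acyclicity, take a topological ordering of $D_j$, replace each vertex by an ordering of its active selector, and append the remaining new vertices.

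Every type therefore has exactly

$$\tau=(\gamma-\beta)^{n_0}\,\beta^{M-n_0}\,(\beta')^{d\ell}$$

typical DAGs.

An atypical DAG has at most $n_0-1$ active selectors. It is determined by the following data.

- Its core orientation, for which there are at most $n_0!$ choices.
- Its set of active selectors, for which there are at most $2^M$ choices.
- The orientations inside the gadgets, for which there are at most $\gamma^{n_0-1}\beta^{M-n_0+1}(\gamma')^{d\ell}$ choices.
- For each gadget and each $a$ in its attachment set, the parents of $a$ in that gadget.

In the last item, $a$ is adjacent to the whole gadget. Its parents there form a clique that is closed under taking parents within the gadget. This set is empty or is determined by its last vertex, which leaves at most $n$ choices. There are at most $2n_0^3$ such pairs of a gadget and a vertex.

Dividing by $\tau$ and using $\gamma/(\gamma-\beta)\le2$, we obtain

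$$\Pr[D\text{ is atypical}]\le n_0!\cdot2^M\cdot2^{n_0}\cdot\frac\beta\gamma\cdot(3s^3)^{n_0}\cdot n^{2n_0^3}\le2^{-n_0^4+O(n_0^3\log n_0)}.$$

Conditioning on typicality thus changes every average gain by $o(1)$, and it makes the type exactly uniform.

**Step 4: the intervals.** The *cell* of a core vertex consists of that vertex and all gadgets anchored at it. Let $D$ be typical of type $j$. Let $u\to y$ be a heavy edge of the load anchored at $x=x_{j',i}$, and put $J=J_D(uy)$. The load is inactive, so

$$x\to u\qquad\text{and}\qquad\mathrm{Pa}(y)=Z\cup X_{j',<i}\cup C.$$

Follow parents from $x$ within its active selector until reaching a source $r$ of that selector. Then $\mathrm{Pa}(r)=\mathrm{Pa}_{D_j}(x)\subseteq\mathrm{Pa}(y)$, so $J\subseteq\mathrm{Des}[r]\cap\mathrm{Anc}[y]$.

A directed path cannot leave the new vertices of an inactive gadget. Consider a directed path from $r$ to $y$, up to the point where it enters the new vertices of the load. The cells that it visits trace a directed path in $D_j$ from $x$ to a vertex of $Z\cup X_{j',<i}\cup\{x\}$. The ordering of $D_j$ now gives the first two of the following facts.

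- **(a)** If $j'\ne j$, then $J$ lies in the cell of $x$.
- **(b)** If $j'=j$, then $J$ lies in the cells of $X_j\cup Z_j$.
- **(c)** If $j'=j$, then $Z_j\subseteq J$.

For (c), note that by (1) every vertex of $\mathrm{Des}(x)\cap\mathrm{Anc}[u]$ has the parent $x$, which is not in $\mathrm{Pa}(y)$. So the top of $J$ lies in $\mathrm{Anc}[x]$. Every $z\in Z_j$ satisfies $x\to z\to y$, and hence lies in $J$.

**Step 5: the gap.** Suppose that $k$ sets cover all elements, and distribute them among the $m$ experiments. By (c), in type $j$ the batch splits the interval of every heavy edge anchored in $X_j$. By Theorem 5, its average gain is at least $\ell s^3-o(1)$.

Conversely, extract at most $mq$ sets from any batch as follows. For an intervened vertex in the cell of $z\in Z$, take $z$. For one in a cell of $X_j$, take any member of $Z_j$. Let $\rho$ be the fraction of elements that these sets cover.

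Consider a DAG of type $j$. By (b), heavy edges anchored in $X_j$ can be recovered only if $j$ is covered. By (a), at most $mq$ other loads contain a recovered heavy edge. Therefore

$$\mathrm{avg}(\mathcal I)\le\rho\,\ell s^3+mq\,s^3+o(s^3)\le(\rho+\varepsilon+o(1))\,\ell s^3.$$

On a large instance that has a full cover, a batch of ratio $1-1/\mathrm e+\eta$ thus yields

$$\rho\ge1-1/\mathrm e+4\varepsilon-o(1)>1-1/\mathrm e+3\varepsilon.$$

Computing $\rho$ distinguishes the two cases of the coverage gap. ∎
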